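\documentclass[11pt]{scrartcl}
\setkomafont{disposition}{\normalfont\bfseries}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\setlist[enumerate]{label=(\alph*),leftmargin=1.8em,itemsep=.25ex}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bZ}{\boldsymbol{Z}}

\begin{document}

\title{Pricing the Jungle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract\ }
Carbajal, Gallardo and Martinelli (2026) compare \emph{the market} with allocation by a random coercive hierarchy, \emph{the jungle}, in a finite society whose members have quasilinear preferences and choose occupations in advance. Their main theorem states that, if both economies offer the same occupations, a perfectly competitive occupational equilibrium in the market yields at least the aggregate payoff of any occupational equilibrium in the jungle. We obtain this theorem from the definitions by summing one inequality: each individual could take her jungle occupation to the market and buy her jungle trade. The proof needs no planner's problem and no preliminary result, and it is enough that every jungle occupation be available in the market. We also shorten the proof of their existence theorem for the jungle, replacing an induction along the hierarchy with one limit argument. There we keep their hypotheses, which include strictly concave valuations, strictly convex trade sets and convex sets of best replies.

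\section{Introduction}

In this note, we give a simpler proof of the main theorem of \citet{CGM}, henceforth CGM. They study a finite society of individuals with quasilinear preferences, each of whom selects an occupation before goods are allocated. Following \citet{MO}, an occupation fixes the trades a person can carry out and the value she places on them. The market allocates goods by prices. The jungle, adapted from \citet{PR}, allocates them by serial dictatorship in a random order.

We simplify two arguments.

First, and principally, we consider the welfare comparison (CGM, Theorem~3). Suppose that the market offers every occupation that the jungle does. Suppose also that the market is at a perfectly competitive occupational equilibrium: by switching occupations alone, nobody can gain and nobody can move prices. Then aggregate payoffs are at least as high in the market as in the jungle. The proof in CGM, the only one we know of, passes through a planner and has four parts. The planner's problem has a solution at each occupational profile. By the first welfare theorem and market clearing, market payoffs add up to its value. A deviation inequality, applied to the planner's solution, shows that the equilibrium occupations maximize this value. Finally, jungle payoffs add up to at most this value. We keep only the deviation inequality and apply it to the allocation that the jungle actually produces. The other three parts then become unnecessary.

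Second, we consider the existence of an occupational equilibrium in the jungle, when valuations are strictly concave, trade sets are strictly convex and sets of best replies are convex (CGM, Theorem~1). The work lies in showing that payoffs are continuous in occupations. CGM do this by proving, dictator by dictator, that each constraint correspondence is continuous. We argue directly about the final allocation, and need neither these correspondences nor the Theorem of the Maximum. Our two proofs are independent of each other.

The tools are not new; our contribution is to show how few of them are needed. Valuing a rival allocation at equilibrium prices and adding across individuals is the classical proof of the first welfare theorem \citep{Arrow}. In effect, CGM run that argument twice, for trades and then for occupations, and we run it once. The link between price invariance and efficient occupational choice comes from \citet{MO}. Summing unilateral deviations toward a benchmark outcome is also the method behind smoothness bounds on the price of anarchy \citep{Roughgarden,ST}. The perturbation in our continuity proof is taken from CGM.

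Section~\ref{S:setting} sets out the model. Section~\ref{S:jungle} defines jungle payoffs and proves the existence theorem, and Section~\ref{S:market} defines market payoffs. Section~\ref{S:compared} proves the main theorem (Theorem~\ref{T:main}) and recovers CGM's strict and individual comparisons. The proof of Theorem~\ref{T:main} uses only Definitions~\ref{D:feasible}--\ref{D:pc} and the payoff formulas \eqref{Eq:J} and \eqref{Eq:M}.

\section{Setting}\label{S:setting}

There are individuals $i\in S=\{1,\dots,N\}$ and $L$ commodities besides money. Individual $i$ has a set of occupations $\Theta_i$ and a valuation $v_i\colon\R^L\times\Theta_i\to\R\cup\{-\infty\}$. With occupation $\theta_i$, net trade $z_i$ and money $m_i$, her utility is $v_i(z_i,\theta_i)+m_i$. The trades she can carry out form the set
\[
Z_i(\theta_i)=\{x\in\R^L : v_i(x,\theta_i)>-\infty\}.
\]
The whole society is organized either as a market, $E=M$, or as a jungle, $E=J$. In economy $E$, individual $i$ chooses from a menu $\Theta_i^E\subseteq\Theta_i$. We write $\bt=(\theta_i)\in\bT^E=\prod_i\Theta_i^E$ for an occupational profile.

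\begin{assumption}\label{A}
For each $i\in S$ and $E\in\{M,J\}$:
\begin{enumerate}
\item $\Theta_i^E$ is nonempty, compact and convex in a finite-dimensional normed space;
\item $Z_i$ is upper and lower hemicontinuous on $\Theta_i^E$, and its values are compact convex sets containing $0$;
\item $v_i$ is continuous on $\{(x,\theta_i):\theta_i\in\Theta_i^E,\ x\in Z_i(\theta_i)\}$.
\end{enumerate}
\end{assumption}

We maintain these conditions, which are part of CGM's standing assumptions. CGM also impose concavity and an interiority condition throughout, which we do not need to do. In Section~\ref{S:compared}, Assumption~\ref{A} serves only to make payoffs well defined.

\begin{definition}\label{D:feasible}
A trade profile $\bz=(z_i)$ is \emph{feasible at $\bt$} if $z_i\in Z_i(\theta_i)$ for all $i$ and $\sum_i z_i=0$.
\end{definition}

The next two sections assign payoffs $\pi_i^E(\bt)$ to each occupational profile. Occupations are chosen simultaneously with these payoffs in view.

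\begin{definition}\label{D:oe}
A profile $\bt^*\in\bT^E$ is an \emph{occupational equilibrium} in economy $E$ if $\pi_i^E(\bt^*)\ge\pi_i^E(\theta_i,\bt^*_{-i})$ for all $i\in S$ and all $\theta_i\in\Theta_i^E$.
\end{definition}

\section{The Jungle}\label{S:jungle}

\subsection{Hierarchies and Payoffs}

A hierarchy is a bijection $h\colon\{1,\dots,N\}\to S$ that lists individuals from strongest to weakest. Starting from the trade profiles feasible at $\bt\in\bT^J$, individual $h(1)$ retains those she likes best, $h(2)$ retains her favorites among these, and so on. The initial set is compact and contains the zero profile, and each step maximizes a continuous function. Hence every step leaves a nonempty compact set.

The last of these sets, $\bZ^*(\bt,h)$, consists of the feasible profiles that \emph{lexicographically} maximize the vector of valuations listed in the order $h$. All its members therefore give the same valuations. Select any one of them, $\bz(\bt,h)$. Individual $i$'s \emph{jungle payoff} is
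\begin{equation}\label{Eq:J}
\pi_i^J(\bt)=\E_h\big[v_i(z_i(\bt,h),\theta_i)\big],
\end{equation}
where $h$ is uniformly distributed over the $N!$ hierarchies.

\subsection{Existence of Occupational Equilibria}

A set in $\R^L$ is \emph{strictly convex} if every point strictly between two distinct members lies in its interior. Examples~1 and~2 in CGM show that jungle payoffs may jump under Assumption~\ref{A}, even with strictly concave valuations. Adding strict convexity of the trade sets rules this out.

\begin{proposition}\label{P:cont}
Suppose that $Z_i(\theta_i)$ is strictly convex and $v_i(\cdot,\theta_i)$ is strictly concave on it, for all $i\in S$ and $\theta_i\in\Theta_i^J$. Then $\bz(\cdot,h)$ is continuous on $\bT^J$ for every $h$, and hence so is each $\pi_i^J$.
\end{proposition}

\begin{proof}
Label individuals so that $h(n)=n$. Let $\bt^r\to\bt$, write $\bz^r=\bz(\bt^r,h)$ and $\bz=\bz(\bt,h)$, and suppose that $\bz^r\not\to\bz$. By Assumption~\ref{A}(a) and (b), each $Z_i$ has a compact graph over $\Theta_i^J$. Passing to a subsequence, we may thus assume $\bz^r\to\hat\bz\ne\bz$, with $\hat\bz$ feasible at $\bt$. Define
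\[
\by^r=\bz^r+\tfrac12(\bz-\hat\bz),
\qquad\text{so that}\qquad
\by^r\to\by=\tfrac12(\bz+\hat\bz).
\]

\emph{Feasibility Step.} The trades in $\by^r$ sum to zero. If $z_i=\hat z_i$, then $y_i^r=z_i^r\in Z_i(\theta_i^r)$. If $z_i\ne\hat z_i$, then $y_i$ is interior to $Z_i(\theta_i)$. Suppose in this case that $y_i^r\notin Z_i(\theta_i^r)$ for infinitely many $r$. For these $r$, separation gives unit vectors $q^r$ with $q^r\cdot x\le q^r\cdot y_i^r$ for all $x\in Z_i(\theta_i^r)$. Let $q$ be a limit point of the $q^r$. By lower hemicontinuity, each $x\in Z_i(\theta_i)$ is a limit of points $x^r\in Z_i(\theta_i^r)$, and so satisfies $q\cdot x\le q\cdot y_i$. This is impossible, as $y_i$ is interior and $q\neq0$. Hence $\by^r$ is feasible at $\bt^r$ for all large $r$.

\emph{Improvement Step.} Let $k$ be the first individual with $z_k\ne\hat z_k$. Since $\bz$ is lexicographically maximal at $\bt$, we have $v_k(z_k,\theta_k)\ge v_k(\hat z_k,\theta_k)$. Strict concavity gives $v_k(y_k,\theta_k)>v_k(\hat z_k,\theta_k)$. By Assumption~\ref{A}(c), for large $r$,
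\[
v_k(y_k^r,\theta_k^r)>v_k(z_k^r,\theta_k^r),
\qquad\text{while}\qquad
y_i^r=z_i^r\ \text{ for all } i<k .
\]
This contradicts the lexicographic maximality of $\bz^r$ at $\bt^r$.

Thus $\bz(\cdot,h)$ is continuous. Continuity of $\pi_i^J$ follows from \eqref{Eq:J} and Assumption~\ref{A}(c).
\end{proof}

The translation by $\tfrac12(\bz-\hat\bz)$ appears in the proof of CGM's Proposition~3. There it is applied to nearest points, in order to derive lower from upper hemicontinuity at each stage of an induction based on Berge's theorem. The shortcut is to notice that the same translation benefits the first individual it affects. Continuity of the intermediate stages is then not needed, and we do not reprove it. \citet{GR} use a related midpoint argument for limits of Pareto optima, with fixed preferences and feasible sets that are assumed to converge.

The rest is the standard best reply argument \citep{Debreu}, as in CGM.

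\begin{theorem}[CGM, Theorem 1]\label{T:exist}
Assume the conditions of Proposition~\ref{P:cont}. If the maximizers of $\pi_i^J(\cdot,\bt_{-i})$ on $\Theta_i^J$ form a convex set for all $i$ and $\bt_{-i}$, then the jungle has an occupational equilibrium.
\end{theorem}

\begin{proof}
A correspondence from a nonempty compact convex subset of a finite-dimensional space to itself has a fixed point if its graph is closed and its values are nonempty and convex \citep{Kakutani}. Apply this to $\bt\mapsto\prod_i\arg\max_{\Theta_i^J}\pi_i^J(\cdot,\bt_{-i})$ on $\bT^J$. The values are convex by hypothesis. Since payoffs are continuous and menus are compact, the values are nonempty and the graph is closed. A fixed point satisfies Definition~\ref{D:oe}.
\end{proof}

\section{The Market}\label{S:market}

Individuals in the market anticipate a price vector $p(\bt)\in\R^L$ at each profile $\bt\in\bT^M$. Individual $i$'s \emph{market payoff} is
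\begin{equation}\label{Eq:M}
\pi_i^M(\bt)=\max_{x\in Z_i(\theta_i)}\big\{v_i(x,\theta_i)-p(\bt)\cdot x\big\}.
\end{equation}
In CGM's theorem, $p$ is a given continuous selection of market clearing prices: at each $\bt$, maximizers in \eqref{Eq:M} can be chosen to sum to zero. Clearing is what allows one to read $\sum_i\pi_i^M$ as realized surplus. Our proofs use neither clearing nor continuity, so we fix an arbitrary function $p\colon\bT^M\to\R^L$.

\begin{definition}\label{D:pc}
An occupational equilibrium $\bt^*$ in the market is \emph{perfectly competitive} if $p(\theta_i,\bt^*_{-i})$ equals one and the same vector $p^*$ for all $i\in S$ and all $\theta_i\in\Theta_i^M$.
\end{definition}

\section{The Two Economies Compared}\label{S:compared}

\subsection{Comparison at Common Occupations}

When occupations are the same in both economies, anyone in the market is free to buy the trade that the jungle would have assigned her.

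\begin{proposition}[CGM, Proposition 8]\label{P:common}
If $\bt\in\bT^M\cap\bT^J$, then $\sum_i\pi_i^J(\bt)\le\sum_i\pi_i^M(\bt)$.
\end{proposition}

\begin{proof}
For $\bz=\bz(\bt,h)$, formula \eqref{Eq:M} gives $v_i(z_i,\theta_i)-p(\bt)\cdot z_i\le\pi_i^M(\bt)$. Sum over $i$, using $\sum_i z_i=0$, and average over $h$.
\end{proof}

\subsection{Comparison at Equilibrium}

The main theorem does not rely on Proposition~\ref{P:common}, and its proof is longer by just one inequality. The individual now copies her jungle occupation as well as her jungle trade.

\begin{theorem}[CGM, Theorem 3]\label{T:main}
Suppose that $\Theta_i^J\subseteq\Theta_i^M$ for all $i\in S$, and let $\bt^*$ be a perfectly competitive occupational equilibrium in the market. Then for every $\bt\in\bT^J$, and in particular for every occupational equilibrium in the jungle,
\[
\sum_{i\in S}\pi_i^J(\bt)\ \le\ \sum_{i\in S}\pi_i^M(\bt^*).
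\]
\end{theorem}

\begin{proof}
Fix a hierarchy $h$ and let $\bz=\bz(\bt,h)$. In the market, individual $i$ can switch to $\theta_i$ and buy $z_i$ at the unchanged prices $p^*$. Since $\bt^*$ is an equilibrium, this does not pay:
\begin{equation}\label{Eq:key}
v_i(z_i,\theta_i)-p^*\cdot z_i\ \le\ \pi_i^M(\theta_i,\bt^*_{-i})\ \le\ \pi_i^M(\bt^*).
\end{equation}
Summing over $i$ and using $\sum_i z_i=0$ gives $\sum_i v_i(z_i,\theta_i)\le\sum_i\pi_i^M(\bt^*)$. Now average over $h$.
\end{proof}

CGM state the theorem for equal menus, and describe the version with nested menus in their introduction. The proof uses nothing about $\bz$ beyond feasibility. It therefore bounds the surplus of every feasible trade profile at every $\bt\in\bT^M$. With market clearing prices, this is CGM's intermediate finding that $\bt^*$ maximizes the gains from trade.

Their conditions for a strict comparison (CGM, Proposition~9(b) and Corollary~3) follow by examining the case of equality. Say that $\bz$ \emph{satiates} $i$ at $\bt$ if $z_i$ maximizes $v_i(\cdot,\theta_i)$.

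\begin{corollary}\label{C:strict}
Under the hypotheses of Proposition~\ref{P:common} or of Theorem~\ref{T:main}, the respective inequality is strict if, at $\bt$, some feasible trade profile satiates an individual $i$ and one of the following holds.
\begin{enumerate}
\item No maximizer of the sum of valuations over feasible trade profiles satiates $i$.
\item No feasible trade profile satiates everyone, and $v_i(\cdot,\theta_i)$ has a unique maximizer, which is interior to $Z_i(\theta_i)$ and at which it is differentiable.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $q$ be the price used in the respective proof, $p(\bt)$ or $p^*$. Take $h$ with $h(1)=i$, so that $\bz=\bz(\bt,h)$ satiates $i$. Suppose that aggregate payoffs are equal. Since $h$ has positive probability, every inequality that we summed for $h$ is tight. These inequalities remain valid with any trade in place of $z_j$, so $z_j$ maximizes $v_j(x,\theta_j)-q\cdot x$ for each $j$. Summing over $j$ shows that $\bz$ maximizes the sum of valuations over feasible profiles, contrary to (a). Under (b), the first-order conditions for $i$'s two maximization problems give $q=\nabla_x v_i(z_i,\theta_i)=0$. Then $\bz$ satiates everyone, again a contradiction.
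\end{proof}

Without perfect competition, different deviators may face different prices. The price terms need not cancel across individuals, but they may still cancel across hierarchies. Write $z_i^e(\bt)=\E_h[z_i(\bt,h)]$ for $i$'s expected trade in the jungle.

\begin{proposition}\label{P:individual}
Suppose that $\Theta_i^J\subseteq\Theta_i^M$ for all $i\in S$. Let $\bt^*$ be any occupational equilibrium in the market and let $\bt\in\bT^J$. Then, for every $i$,
\begin{equation}\label{Eq:individual}
\pi_i^J(\bt)\ \le\ \pi_i^M(\bt^*)+p(\theta_i,\bt^*_{-i})\cdot z_i^e(\bt).
\end{equation}
In particular, $\pi_i^J(\bt)\le\pi_i^M(\bt^*)$ holds
\begin{enumerate}
\item for every $i$ with $z_i^e(\bt)=0$;
\item for all $i$, if the function $v_j(\cdot,\theta_j)$ is the same for all $j\in S$.
\end{enumerate}
\end{proposition}

\begin{proof}
The inequalities \eqref{Eq:key} hold with $p(\theta_i,\bt^*_{-i})$ in place of $p^*$. This price does not depend on $h$, so averaging over $h$ gives \eqref{Eq:individual}, and (a) follows.

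For (b), take $(w_1,\dots,w_N)\in\bZ^*(\bt,\mathrm{id})$. Individuals share one valuation, and thus one trade set, so the profile that assigns $w_n$ to $h(n)$ lies in $\bZ^*(\bt,h)$. Jungle payoffs do not depend on the selection, so we may take this profile as $\bz(\bt,h)$. Each individual occupies each position with probability $1/N$. Hence $z_i^e(\bt)=\frac1N\sum_n w_n=0$, and (a) applies.
\end{proof}

Parts (a) and (b) contain CGM's Proposition~10, since (b) covers identical individuals at a symmetric jungle equilibrium. Their proof relies on concavity of the valuations, which is not needed here.

We end with a one-good variant of CGM's Example~3. It shows the price terms failing to cancel, and that perfect competition cannot be dropped from Theorem~\ref{T:main}.

\begin{example}
Let $N=2$ and $L=1$. Both individuals have the menu $[-1,1]$ in both economies, and
\[
v_i(x,\theta_i)=\theta_i x-\tfrac12x^2-\tfrac14\theta_i^2
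\qquad\text{on } Z_i(\theta_i)=[-2,2].
\]
The market clearing price is $p(\bt)=\frac12(\theta_1+\theta_2)$. In the jungle, the stronger individual $i$ takes the trade $\theta_i$ and imposes $-\theta_i$ on the other. Thus, for $j\neq i$,
\[
\pi_i^M(\bt)=\tfrac18(\theta_i-\theta_j)^2-\tfrac14\theta_i^2
\qquad\text{and}\qquad
\pi_i^J(\bt)=-\tfrac12\theta_i\theta_j-\tfrac14\theta_j^2 .
\]
The profile $\bt^*=(0,0)$ is an occupational equilibrium in the market and pays $0$ to each individual. The profile $\bt=(1,-1)$ is an occupational equilibrium in the jungle and pays $1/4$ to each. If they copied the jungle one at a time, individual~1 would buy a unit at price $1/2$ and individual~2 would sell a unit at price $-1/2$. Both price terms in \eqref{Eq:individual} therefore equal $1/2$. The market suffers from a coordination failure, akin to those that arise when investments are sunk before matching \citep{NS}. \hfill$\diamond$
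\end{example}

\begin{thebibliography}{99}

\bibitem[Arrow(1951)]{Arrow}
Arrow, K.~J. (1951). An extension of the basic theorems of classical welfare economics. In \emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}, 507--532.

\bibitem[Carbajal, Gallardo and Martinelli(2026)]{CGM}
Carbajal, J.~C., M.~Gallardo and C.~Martinelli (2026). The market and the jungle. arXiv:2611.02635.

\bibitem[Debreu(1952)]{Debreu}
Debreu, G. (1952). A social equilibrium existence theorem. \emph{Proceedings of the National Academy of Sciences} 38, 886--893.

\bibitem[Gorno and Rivello(2021)]{GR}
Gorno, L. and A.~T. Rivello (2021). A maximum theorem for incomplete preferences. arXiv:2007.09781, version of November 2021.

\bibitem[Kakutani(1941)]{Kakutani}
Kakutani, S. (1941). A generalization of Brouwer's fixed point theorem. \emph{Duke Mathematical Journal} 8, 457--459.

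\bibitem[Makowski and Ostroy(1995)]{MO}
Makowski, L. and J.~M. Ostroy (1995). Appropriation and efficiency: A revision of the first theorem of welfare economics. \emph{American Economic Review} 85, 808--827.

\bibitem[N\"oldeke and Samuelson(2015)]{NS}
N\"oldeke, G. and L.~Samuelson (2015). Investment and competitive matching. \emph{Econometrica} 83, 835--896.

\bibitem[Piccione and Rubinstein(2007)]{PR}
Piccione, M. and A.~Rubinstein (2007). Equilibrium in the jungle. \emph{Economic Journal} 117, 883--896.

\bibitem[Roughgarden(2015)]{Roughgarden}
Roughgarden, T. (2015). Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM} 62(5), Article 32.

\bibitem[Syrgkanis and Tardos(2013)]{ST}
Syrgkanis, V. and \'E.~Tardos (2013). Composable and efficient mechanisms. In \emph{Proceedings of the 45th ACM Symposium on Theory of Computing}. arXiv:1211.1325.

\end{thebibliography}

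\end{document}
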